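\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Asymptotic Optimality of the Approximate Index Policy in Heavily Loaded Broadcast Networks with Unreliable Links and Random Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station shares one unreliable channel among $N$ clients whose status updates arrive at random. Sun, Jiang, Zhou and Niu proposed a closed-form approximate index policy for minimizing the Age of Information (AoI) in this network, and found it nearly optimal in simulations. We prove that it is asymptotically optimal under heavy load. Suppose that the success probabilities lie in $[p_0,1]$ with $p_0>0$, and that the arrival probabilities lie in $[\kappa/N,K\kappa/N]$, where $\kappa$ is fixed and at least a constant $\kappa_0(p_0,K)$. Then the ratio of the policy's average AoI to the minimum tends to one as $N\to\infty$, uniformly over networks and initial states. Every client may have its own parameters, and no attractor or recurrence condition is assumed. In this regime an explicit lower bound gives the minimum AoI to first order. The proof uses an entropy balance to show that the service threshold created by the policy cannot oscillate. The conclusion also holds for any fixed $\kappa>0$ when the offered load is at most one. We do not compute $\kappa_0$, and intermediate loads remain open.
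\end{abstract}

\section{Introduction}

Monitoring and control applications act on the last status update they have received, so their performance depends on how old that update is. The \emph{Age of Information} (AoI) \cite{kaul} measures this. When many clients share one wireless channel, minimizing the average AoI is a restless bandit problem, and the standard low-complexity answer is Whittle's index policy \cite{whittle}.

Closed-form indices were found by Kadota \emph{et al.} \cite{kadota18} for periodic arrivals and unreliable links, by Hsu \cite{hsu} for random arrivals without buffers, and by Jiang \emph{et al.} \cite{jiang18} for buffered random arrivals and reliable links. Sun, Jiang, Zhou and Niu \cite{sun19} combined buffered random arrivals with unreliable links and derived an approximate index. They simulated it with up to $N=200$ clients and arrival probability $10/(N+10)$, found it nearly optimal, and left its analysis open. Later work gave a related approximation \cite{sun20}, proved that the model is indexable \cite{zhoulin}, and treated general costs without buffers \cite{nino}.

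Less is known about the performance of the whole network. For the model of \cite{sun19}, the best published guarantee we know is the factor $4$ that Kadota and Modiano \cite{kadota19} proved for other policies. Round robin is asymptotically optimal when links are reliable and arrival probabilities do not shrink with $N$ \cite{jiang19}, and Jiang \cite{jiangfluid} used fluid limits to analyze policies with tuned thresholds. For index policies, the theorem of Weber and Weiss \cite{weber} needs a number of channels proportional to $N$ and assumes that the fluid limit has a global attractor. In that many-channel regime, with updates generated at will, Maatouk \emph{et al.} \cite{maatouk} proved asymptotic optimality under a recurrence assumption. Kriouile \emph{et al.} \cite{kriouile} removed that assumption for certain networks with two classes of clients.

In this paper we prove that the policy of \cite{sun19}, without modification, is asymptotically optimal on a single channel. We assume that success probabilities are bounded away from zero, that arrival probabilities are of order $1/N$ and within a fixed factor of each other, and that the load exceeds a constant depending on these bounds. On the scale $1/N$, the wait for a new packet is comparable to the wait for the channel, so both kinds of randomness affect the leading term of the AoI. The theorem allows $N$ distinct clients and identifies that leading term. To our knowledge it is the first asymptotic optimality theorem for an index policy with both buffered random arrivals and unreliable links. Its entropy step is related to the Hatano--Sasa inequality for driven Markov processes \cite{hatano} and to entropy methods for age-structured equations \cite{michel}, although we use no result from those works.

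\section{System Model and Problem Formulation}

We use the model of \cite{sun19}. In each slot the base station (BS) transmits to at most one of $N$ clients. A transmission to client $i$ succeeds with probability $p_i$. At the end of the slot a new packet for client $i$ arrives with probability $\lambda_i$ and overwrites its one-packet buffer. All these events are independent.

Let $A_i(t)$ be the AoI of client $i$, let $a_i(t)$ be the age of its newest packet at the BS, and put $d_i=A_i-a_i$. A successful transmission changes the state $(a,d)$ to $(a,0)$. At the end of the slot, a state $(a,d)$ becomes $(1,a+d)$ if a packet arrives, and $(a+1,d)$ otherwise. A policy $\pi$ may use the whole past, but not the current channel outcome. Its cost is
\begin{equation}
J_\pi=\limsup_{T\to\infty}\frac1{TN}\,\E_\pi\sum_{t=1}^T\sum_{i=1}^N A_i(t).
\end{equation}

With $\Delta_i=1/\lambda_i+(1-p_i)/p_i$, the approximate index is
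\begin{equation}\label{index}
W_i(a,d)=p_i\Big[d\Delta_i+\frac{u(u+1)}2\Big],\qquad
u=\frac{\big((d-a)\Delta_i-a(a-1)/2\big)_+}{a-1+\Delta_i}.
\end{equation}
This is the two-case formula of \cite{sun19}, in whose notation $u=(x-a)_+$. The index increases with $d$, does not increase with $a$, and satisfies
\begin{equation}\label{indexbounds}
p_id\Delta_i\le W_i(a,d)\le p_i(d\Delta_i+d^2/2).
\end{equation}
The \emph{index policy} serves a client with the largest index. We write $J_I$ for its cost.

\begin{defi}
Fix $p_0\in(0,1]$ and $K\ge1$. The family $\mathcal N(N,\kappa)$ consists of all networks with $N$ clients such that $p_0\le p_i\le1$ and $\kappa\le N\lambda_i\le K\kappa$ for every $i$.
\end{defi}

The \emph{offered load} $\rho=\sum_i\lambda_i/p_i$ is the channel time per slot needed to deliver every packet. In $\mathcal N(N,\kappa)$ it lies between $\kappa$ and $K\kappa/p_0$.

\section{Scheduling Performance Analysis}

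We first derive a lower bound for every network, and then give conditions under which the index policy attains it asymptotically.

\subsection{Decoupled Model and Lower Bound}

The following bound is an explicit form of Whittle's relaxation. The function $h$ in its proof is a continuous version of the cost-to-go functions in \cite{jiang18,sun19}.

\begin{theorem}\label{th1}
For every network and every policy $\pi$,
\begin{equation}\label{JL}
J_\pi\ge J_L:=\frac1N\max_{w\ge0}\bigg\{\sum_{i=1}^N\sqrt{\frac{2w}{p_i}+\frac1{\lambda_i^2}}-w\bigg\}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Fix $w$ and a client. Define $x\ge0$ by $x+1/\lambda=\sqrt{2w/p+\lambda^{-2}}$, and set
\[
h(y)=\int_0^y\big[1/\lambda+(x-v)_+\big]dv,\qquad V(a,d)=\min\{h(a+d),\,h(a)+w/p\}.
\]
Then $h$ is concave and $h(x)=w/p$. A delivery lowers $V$ by at most $w/p$, so a transmission lowers it by at most $w$ in expectation. Let $(a,d)$ be the state after the transmission, and let $A=a+d$. Concavity gives
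\begin{align*}
V(a+1,d)-V(a,d)&\ge h(A+1)-h(A)\ge1/\lambda+(x-A)_+-1,\\
V(a+1,d)-V(1,A)&\le\big(h(A+1)-h(1)-h(x)\big)_+\le(A-x)_+/\lambda .
\end{align*}
Hence the expected change of $V$ at the end of the slot is at least $x+1/\lambda-(A+1)$, and $A+1$ is the AoI in the next slot. Sum over clients and average over time. The boundary terms vanish because $0\le V\le h(a)+w/p$ and $\E a(t)$ is bounded.
\end{IEEEproof}

\subsection{Asymptotic Optimality}

\begin{theorem}\label{th2}
For every $p_0\in(0,1]$ and $K\ge1$ there is a finite $\kappa_0$ such that, for each fixed $\kappa\ge\kappa_0$,
\begin{equation}\label{main}
\lim_{N\to\infty}\ \sup\ \frac{J_I}{J_L}=1 .
\end{equation}
The supremum is over all networks in $\mathcal N(N,\kappa)$, all initial states and all tie-breaking rules. In particular, $J_I/\inf_\pi J_\pi\to1$ uniformly over this family.
\end{theorem}

Appendix~\ref{app1} contains the proof, which we outline here. In a large network the policy acts as a threshold rule: a new packet is sent at once if its index exceeds a threshold common to all clients. A constant threshold would attain $J_L$. But the threshold is determined by the state of the network, and it could oscillate as groups of clients return for service at different rates.

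When the threshold is constant, the excess of a client's age over its service age is exponentially distributed. We measure the departure from this law, together with the use of stale packets, by a nonnegative \emph{dissipation}. An entropy balance and the capacity constraint bound the mean dissipation by $C/\kappa$ times a quadratic measure of the threshold's fluctuation. A second argument bounds that fluctuation by $C$ times the mean dissipation. For large $\kappa$, both must vanish.

The proof uses only that $\Delta_i=1/\lambda_i+O(1)$ in \eqref{index}. Under the same assumptions it therefore covers the approximation of \cite{sun20}, which takes $\Delta_i=1/\lambda_i$. For reliable links it covers the Whittle index of \cite{jiang18}.

The underloaded case is much simpler and is proved in Appendix~\ref{app2}.

\begin{theorem}\label{th3}
For every fixed $\kappa>0$, \eqref{main} holds when the supremum is restricted to networks in $\mathcal N(N,\kappa)$ with $\rho\le1$.
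\end{theorem}

\section{Comparison with Earlier Bounds}

The simulations in \cite{sun19} use the benchmark $L_B=\frac1{2N}\big(\sum_ip_i^{-1/2}\big)^2+\frac12$, and the authors attribute most of the remaining gap to its looseness. Our results confirm this explanation in the regime of Theorem~\ref{th2}.

Suppose $\rho>1$, let $w$ attain the maximum in \eqref{JL}, and put $T_i=\sqrt{2w/p_i+\lambda_i^{-2}}$. Then $\sum_i1/(p_iT_i)=1$ and
\begin{equation}
J_L=\frac1{2N}\sum_iT_i+\frac1{2N}\sum_i\frac1{\lambda_i^2T_i}.
\end{equation}
By the Cauchy--Schwarz inequality, the first term is at least $L_B-\frac12$. The second term is the cost of random arrivals, and in $\mathcal N(N,\kappa)$ it is at least $p_0N/(2K^2\kappa^2)$. So for fixed $\kappa\ge\kappa_0$, the gap $J_L-L_B$ is of order $N$, while $J_I-J_L=o(N)$. For identical clients, $J_L=\frac N{2p}(1+\rho^{-2})$.

\section{Conclusions}

We have shown that the approximate index policy attains the minimum AoI to first order in large single-channel networks with comparable arrival probabilities of order $1/N$ and success probabilities bounded away from zero. This holds when the load is sufficiently large, and also when it is at most one. A bounded range of intermediate loads remains open. Since we have not computed $\kappa_0$, we do not claim that the particular load simulated in \cite{sun19} is covered. The convergence rate in Theorem~\ref{th2}, and arrival probabilities that do not shrink with $N$, are also outside our analysis.

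\appendices
\section{Proof for Theorem \ref{th2}}\label{app1}

The letters $c,C$ denote positive constants that depend only on $p_0$ and $K$ and may change from line to line. Terms $O(\cdot)$ and $o(\cdot)$ may also depend on $\kappa$. Except in Lemma~\ref{tails}, $\kappa$ is taken large in terms of $p_0$ and $K$.

\subsection{A Stationary Fluid Limit}

\begin{lemma}\label{tails}
For every $\kappa>0$ there is an integer $\gamma$ such that, for all large $N$, the index policy satisfies $\Pr\{A_i(t)>4j\gamma N\}\le2^{-j}$ whenever $t>4j\gamma N$.
\end{lemma}

\begin{IEEEproof}
Condition on the history before a window of $4\gamma N$ slots. Consider the event that no packet generated in the window reaches client $i$ within it. With probability at least $1-e^{-\kappa\gamma}$, a packet for $i$ arrives in the second quarter. If both happen, then $d_i\ge\gamma N$ throughout the second half. By \eqref{indexbounds}, each client served in that half has $d\Delta+d^2/2\ge p_0\gamma N^2/(K\kappa)$. For large $\gamma$ this gives $d\ge\beta\sqrt\gamma N$, with $\beta>0$ independent of $\gamma$ and $N$.

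At a delivery, $d$ is the difference between the generation times of two consecutive delivered packets. So each client has at most $2+2\sqrt\gamma/\beta$ deliveries in the second half. But with probability tending to one, that half contains at least $p_0\gamma N$ successes. These counts are incompatible for large $\gamma$, so the event has probability at most $1/2$. Apply this to $j$ consecutive windows.
\end{IEEEproof}

It suffices to show that every sequence of networks with $N\to\infty$ has a subsequence on which $\limsup J_I/J_L\le1$. For each network choose a horizon much longer than $N$, over which the mean AoI is $J_I+o(N)$ and the initial state contributes negligibly. Put the time origin at an independent, uniformly chosen slot of this horizon.

Measure time in units of $N$ slots. Give each client and each packet \emph{mass} $1/N$ and \emph{work} $1/(Np)$. A client's \emph{type} is $z=(p,\nu)$, where $\nu=N\lambda\in[\kappa,K\kappa]$. A packet's \emph{stamp} is its generation time. A client holds the stamp of its last delivered packet until the next delivery \emph{supersedes} it. We record three random measures:
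\begin{itemize}
\item the occupation measure of $(z,s,t)$, where $s$ is the stamp held at time $t$;
\item the arrival measure, with an atom at $(z,s,g)$ for each packet of stamp $g$ generated while its client holds $s$;
\item the delivery measure, with an atom at $(z,s,g,t)$ if that packet is delivered at time $t$.
\end{itemize}
By Lemma~\ref{tails}, the ages are uniformly integrable and these measures are tight on bounded time intervals. Pass to a subsequence on which the type distributions converge to some $m$ and the measures converge in law. The limit is stationary in time. By Skorokhod's representation theorem we may assume almost sure convergence, jointly with the following laws of large numbers, each of which follows from a variance bound of order $1/N$.
\begin{itemize}
\item[(F1)] In the limit, the arrival measure is $\nu$ times the occupation measure.
\item[(F2)] The work delivered in an interval equals the time spent transmitting packets with $d>0$, up to a locally uniform $o(1)$.
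\item[(F3)] The packets generated in an interval of length $l$ and overwritten within time $h$ have work $O(lh)+o(1)$.
\end{itemize}

From now on the type is suppressed, and $\av{\varphi}=\int\varphi\,m(dz)/p$ denotes a sum over types in units of work. Thus $1\le\av1\le1/p_0$. For a stationary process, $\E$ denotes the expectation of its average over $[0,1]$. Statements about limiting packets hold outside a set of zero mass.

By (F1), stamps of each type are generated with density $\nu$. Hence the stamp held at time $t$ has a probability density $f(t,s)$, and the delivered pairs $(s,g)$ have a density $k(s,g)$, with
\begin{equation}\label{dens}
f(t,s)\le\nu,\qquad k(s,g)\le\nu f(g,s),\qquad q(g):=\int k(s,g)\,ds\le\nu .
\end{equation}
Here $f(t,s)$ is the density of stamp $s$ delivered by time $t$, minus the density superseded by time $t$. Let $n(t,y)=f(t,t-y)$ be the age density, and let $P(t,y)=\int_y^\infty n(t,v)\,dv$.

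Call $\sqrt{2W}/N$ the \emph{level} of a buffered packet. By \eqref{index} it converges, uniformly for bounded $d$, to
\begin{equation}\label{level}
\Lambda(a,d)=\sqrt{p\,(2d/\nu+u_+^2)},\qquad u=\frac{d-a-\nu a^2/2}{1+\nu a}.
\end{equation}
A packet generated when its client has age $y$ has \emph{initial level} $\Lambda(y):=\Lambda(0,y)=\sqrt{p(y^2+2y/\nu)}$. The inverse function is $x(\ell)=\sqrt{\ell^2/p+\nu^{-2}}-1/\nu$, and $0\le x'\le C$. Put $\theta_-=\sqrt{p_0}/2$. Then $c\le x(\theta_-)\le1/2$, and differentiation gives
\begin{equation}\label{curv}
c\le\Lambda'(y)\le C,\qquad|\Lambda''(y)|\le C\kappa^{-2}\qquad\text{for }y\ge x(\theta_-).
\end{equation}

Define
\[
R(t,\ell)=\av{\nu P(t,x(\ell))},\qquad\sigma(t)=\inf\{\ell\ge0:R(t,\ell)\le1\}.
\]
Thus $R(t,\ell)$ is the arrival rate of work with initial level above $\ell$. Ages grow at unit speed and fall only at deliveries, and work is delivered at rate at most one. So $R$ is Lipschitz, and for $h\ge0$ and $\ell\ge\theta_-$,
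\begin{equation}\label{Rmove}
R(t+h,\ell)\ge R(t,\ell)-K\kappa h,\qquad R(t+h,\ell+Ch)\le R(t,\ell).
\end{equation}

\begin{lemma}\label{priority}
Work is delivered at rate one, and a packet delivered at time $t$ has level at least $\sigma(t)$. Moreover $\sigma(t+h)\le\sigma(t)+Ch$ for $h\ge0$, and $\theta_-\le\sigma\le\theta_+$ for a constant $\theta_+\ge5/p_0$ that does not depend on $\kappa$.
\end{lemma}

\begin{IEEEproof}
Clients of age at most $1/2$ have had a delivery in the last half unit of time, so their work is at most $1/2$. Hence $R(t,\theta_-)\ge\kappa/2>1$ and $\sigma\ge\theta_-$. The growth bound on $\sigma$ follows from \eqref{Rmove}.

Let $0<\ell<\sigma(t)$. For some $\beta\in(0,1/3)$ and all small $h$, we have $R(\cdot,\ell)\ge1+3\beta$ on $[t-h,t]$. The work generated above level $\ell$ during $[t-h,t-\beta h]$ is then at least $(1+3\beta)(1-\beta)h$. By time $t+\beta h$, at most $(1+\beta)h$ of it is delivered, and $O(h^2)$ is overwritten. For small $h$ and large $N$, some of it therefore stays buffered throughout $[t-\beta h,t+\beta h]$. Every slot in that interval is spent on a packet of level at least $\ell-O(h)$. With (F2), this proves the first sentence.

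For large $N$, a packet of level at least $5/p_0$ has $d>3/p_0$. A client receives at most two such packets in an interval of length $3/p_0$, and their total work is at most $2/p_0$. So, on any bounded range of times and for large $N$,
\begin{equation}\label{nofill}
\text{no interval of length $3/p_0$ is filled with transmissions of level at least $5/p_0$.}
\end{equation}
Each such interval thus contains a time at which $\sigma\le5/p_0+1$. The growth bound now gives $\theta_+$.
\end{IEEEproof}

Waiting packets lose priority quickly. Suppose $\Lambda(d)\le\theta_++1$ and $\Lambda(a,d)\ge\theta_-/2$. In \eqref{level} we then have $d\le C$ and $u\ge c$, so $1+\nu a\le C$. Since $\partial_au=-1-\nu u/(1+\nu a)$, it follows that
\begin{equation}\label{decay}
\partial_a\Lambda(a,d)\le-2L,\qquad\text{where }L=c\kappa .
\end{equation}
The same computation with \eqref{index} gives this bound before the limit, for large $N$. Define the \emph{threshold}
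\[
\theta(t)=\sup_{v\le t}\,[\sigma(v)-L(t-v)].
\]
It is Lipschitz, with $-L\le\theta'\le C$ and $\sigma\le\theta\le\theta_+$.

\begin{lemma}\label{prompt}
In the limit, every packet of stamp $g$ with initial level above $\theta(g)$ is delivered at time $g$.
\end{lemma}

\begin{IEEEproof}
For $t\le t_0$ and $\ell_0\ge\theta(t_0)$, let $\zeta(t)=\min\{\theta_+,\ell_0+L(t_0-t)\}$. Then $\zeta\ge\sigma$. The region above the graph of $\theta$ is a countable union of regions $\{t<t_0,\ \ell>\zeta(t)\}$, so it suffices to treat one $\zeta$. In the finite network, call a buffered packet \emph{high} if its current level exceeds $\zeta$.

Suppose first that no packet crosses $\zeta$ upward. Given $t\le t_0$, let $t'$ be the last time up to $t$ without a high packet. Since $\zeta=\theta_+$ before $t_0-\theta_+/L$, statement \eqref{nofill} bounds $t-t'$. During $(t',t]$, high work arrives at limiting rate $R(\cdot,\zeta)\le1$, and every slot is spent on a high packet. By (F1) and (F2), the high work at time $t$ is $o(1)$, locally uniformly in $t$.

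For small $h$, a packet generated a fixed distance above $\zeta$ stays high for time $h$ unless it is delivered or overwritten. By (F3), all such packets are delivered within time $h$, except for work $O(h)+o(1)$ per unit time. Let $N\to\infty$ and then $h\to0$.

The supposition holds for $\zeta\equiv\theta_+$, because levels never increase. For general $\zeta$, \eqref{decay} shows that a packet can cross upward only if it started above $\theta_++1$ and waited until its level fell to $\theta_+$. By the constant case and tightness of the ages, these packets have work $o(1)$. They do not affect the estimate.
\end{IEEEproof}

Call the deliveries in Lemma~\ref{prompt} \emph{regular}, and all others \emph{irregular}. Write
\[
x_t=x(\theta(t)),\quad r(t)=\nu P(t,x_t),\quad b=q-r,\quad B=1-\av r,\quad H=\theta-\sigma .
\]
Irregular work is delivered at rate $B\ge0$, and its density by stamp is $\av b$. Consider an irregular packet with stamp $g$ and initial level $\ell$, delivered at time $t$. Lemma~\ref{priority} and \eqref{decay} give
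\[
\sigma(t)+2L(t-g)\le\ell\le\theta(g)\le\theta(t)+L(t-g).
\]
Therefore
\begin{equation}\label{irr}
L(t-g)\le H(t),\qquad0\le\theta(g)-\ell\le H(t).
\end{equation}
All delays are thus at most $a_0:=\theta_+/L\le C/\kappa$, and we may assume $3a_0<x(\theta_-)$. Stationarity gives $\E\av b=\E B$.

For $y\ge x(\theta_-)$, conservation of mass reads
\begin{equation}\label{pde}
\partial_tP(t,y)=n(t,y)-\nu P(t,\max\{y,x_t\})-e(t,y),
\end{equation}
where $e\ge0$ is the rate of irregular deliveries to clients older than $y$. For a single type, $e$ may be a measure in $t$. We use \eqref{pde} only after summing over types, and then it holds almost everywhere. By \eqref{irr},
\begin{equation}\label{ebound}
\av{e(t,x(\ell))}\le B(t)\,\mathbf 1\{\ell\le\theta(t)+CH(t)\}.
\end{equation}
Lemma~\ref{prompt} also gives $P(t,y)\le e^{-\nu(y-C)}$, so the integrals below converge.

\subsection{The Entropy Balance}

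Let $\psi(v)=v\log v-v+1\ge0$, and define
\begin{equation}
D(t)=\av{\int_{x_t}^\infty\nu^2P\,\psi\Big(\frac n{\nu P}\Big)dy},\qquad Z=D+\kappa(B+H).
\end{equation}
The process $Z$ is the dissipation. It is bounded for fixed $\kappa$, because $n\le\nu$ and $\int n\log(1/P)\,dy\le1$. Since $\psi(v)\ge(\sqrt v-1)^2$ and $\av r\le1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{hell}
\av{\int_{x_t}^\infty\nu\,|n-\nu P|\,dy}\le D+2\sqrt D .
\end{equation}

\begin{lemma}\label{buffer}
$\kappa\,\E B\le C\,\E D$.
\end{lemma}

\begin{IEEEproof}
The process $B=1-R(\cdot,\theta)$ is continuous. Near a time at which $B>0$, $\sigma$ stays a positive distance below $\theta$, so $\theta'=-L$. Let $\tau(t)$ be the time since the last zero of $B$. Then $\tau\le a_0$ and $R(t-\tau,\theta(t)+L\tau)=1$. By \eqref{Rmove},
\[
1-K\kappa\tau\le R(t,\ell)\le1\qquad\text{for }\theta(t)\le\ell\le\theta(t)+L\tau .
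\]
In particular $B\le K\kappa\tau$. If $\tau\le\tau_0:=1/(2K\kappa)$, restrict the integral defining $D$ to these levels and use $\psi(v)\ge\frac12-v$. This gives
\[
D\ge c\kappa L\tau-K\kappa\tau\ge c\kappa^2\tau .
\]
Finally, $\tau(t-v)=\tau(t)-v$ for $0\le v\le\tau(t)$. By stationarity, the law of $\tau$ has a nonincreasing density on $(0,\infty)$. As $a_0\le C\tau_0$, we obtain $\E\tau\le C\,\E[\tau\mathbf 1\{\tau\le\tau_0\}]\le C\kappa^{-2}\E D$.
\end{IEEEproof}

The next lemma expresses that the entropy of the held stamp has no long-run drift.

\begin{lemma}\label{entropy}
For almost every type,
\begin{equation}\label{ent}
\E\int_{x_t}^\infty\nu n\log\frac n{\nu P}\,dy\le C\big(\log\kappa\cdot\E b+\E H\big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Fix a stamp $s$. Let $b_s$ be the density of irregular deliveries that supersede $s$. Let $\gamma_s$ be the Lebesgue measure of the set of $g$ for which $(s,g)$ is irregular and $k(s,g)>0$. A stationary measure on pairs $(s,g)$ has the same mean density per unit of $s$ as per unit of $g$. Hence $\E b_s=\E b$, and \eqref{irr} gives $\E\gamma_s\le C\,\E H^*$, where
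\[
H^*(g)=\sup\{H(t):0\le L(t-g)\le H(t)\}.
\]
The process $H$ decreases at rate at most $L+C\le2L$. If $H^*(0)>h$, there is a $t\in[0,H(t)/L]$ with $H(t)>h$. Then $H>h/2$ on $[t,t+H(t)/(4L)]$, which is at least one fifth of $[0,t+H(t)/(4L)]$. The maximal ergodic inequality gives $\Pr\{H^*>h\}\le5\Pr\{H>h/2\}$. Thus
\begin{equation}\label{gam}
\E\gamma_s\le C\,\E H .
\end{equation}

Let $\phi(t)=f(t,s)$, taken right-continuous. It equals $q(s)$ on $[s+a_0,s+3a_0]$ and afterwards decreases to zero. Label the superseded mass by $v\in(0,q(s))$, so that label $v$ is removed when $\phi$ falls through $v$. The labels are distributed by Lebesgue measure. Let $\iota_s(dv)\le dv$ be the part removed irregularly, which has total mass $b_s$. A regular delivery at time $g$ has label $f(g,s)$. Exchanging the roles of $s$ and $g$ again,
\[
\E\int_{x_t}^\infty\nu n\log n\,dy=\E\int_0^q\log v\,dv+\E X_s,\qquad X_s:=\int\log(1/v)\,\iota_s(dv).
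\]
Also $\int_{x_t}^\infty\nu n\log(\nu P)\,dy=\int_0^r\log v\,dv$. Since $q\le\nu$, the left side of \eqref{ent} is at most $\log\nu\cdot\E b+\E X_s$. By \eqref{gam}, it remains to prove $X_s\le C(b_s\log\kappa+\gamma_s)$. Put $\beta=e^{-K\kappa a_0}\ge c$.

If $\nu\gamma_s>\beta^2/4$, then
\[
X_s\le b_s\log\nu+\int_0^{1/\nu}\log\frac1{\nu v}\,dv=b_s\log\nu+\frac1\nu\le b_s\log\nu+C\gamma_s .
\]

Suppose instead that $\nu\gamma_s\le\beta^2/4$. Regular deliveries remove mass at rate at most $\nu\phi$. Irregular deliveries during $[t-a_0,t]$ have stamps in $[t-2a_0,t]$. So for $t\ge s+3a_0$, \eqref{dens} gives
\[
\phi(t)\ge\beta\phi(t-a_0)-\nu\gamma_s\phi(t-2a_0).
\]
By induction, $\phi(t)\ge\frac\beta2\phi(t-a_0)$ for all $t\ge s+2a_0$. An irregular packet of stamp $g$ therefore has label at least $\phi(g+a_0)\ge\frac\beta2f(g,s)\ge\beta k(s,g)/(2\nu)$. Using $k\log(1/k)\le1$, we get $X_s\le b_s\log(2\nu/\beta)+\gamma_s$.
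\end{IEEEproof}

Let $F(\ell)=\av{1/(x(\ell)+1/\nu)}$, the load produced by a constant threshold $\ell$. On $[\theta_-,\theta_+]$ we have $F'\le-c$, and $F(\theta_-)>1>F(\theta_+)$. Define $\theta^*$ by $F(\theta^*)=1$, and put $x^*=x(\theta^*)$ and $\delta=\theta-\theta^*$. The work between two levels is
\[
M(t;\ell,\ell')=\av{|P(t,x(\ell))-P(t,x(\ell'))|}.
\]

\begin{lemma}\label{balance}
$\displaystyle\E Z\le\frac C\kappa\,\E\Big[|\delta|\big(|\delta|+M(t;\theta,\theta^*)\big)\Big]$.
\end{lemma}

\begin{IEEEproof}
The process $\int_{\theta_-}^\infty\min\{R(t,\ell),1\}\,d\ell$ is bounded, Lipschitz and stationary. Also $\partial_tR=0$ almost everywhere on $\{R=1\}$. Hence $\E\int_\sigma^\infty\partial_tR\,d\ell=0$.

For $\sigma<\ell<\theta$, \eqref{pde} gives $\partial_tR\le\av{\nu n(t,x(\ell))}-\kappa(1-B)$. The first term integrates over this range to at most $C[R(t,\sigma)-R(t,\theta)]=CB$. For $\ell>\theta$, drop $e$ and substitute $\ell=\Lambda(y)$. We obtain
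\begin{equation}\label{pot}
\kappa\,\E[H(1-B)]\le C\,\E B+\E\av{\int_{x_t}^\infty\Lambda'(y)\,\nu(n-\nu P)\,dy}.
\end{equation}
Write $\Lambda'(y)=\Lambda'(x^*)+\eta(y)$. We have the identity
\[
\nu(n-\nu P)=\nu n\log\frac n{\nu P}-\nu^2P\,\psi\Big(\frac n{\nu P}\Big).
\]
By Lemma~\ref{entropy}, the part with $\Lambda'(x^*)$ contributes at most $-c\,\E D+C(\log\kappa\cdot\E B+\E H)$ to \eqref{pot}.

For the other part, apply \eqref{pde} to the stationary process $\av{\int_{x^*}^\infty\eta\nu P\,dy}$, whose mean derivative is zero. After subtracting this identity, the contribution of $\eta$ is
\[
\E\av{\int_{x_t}^{x^*}\eta\nu\big(n-\nu P(t,\max\{y,x_t\})\big)dy}+\E\av{\int_{x^*}^\infty\eta\nu e\,dy}.
\]
By \eqref{curv}, $|\eta(y)|\nu\le C|y-x^*|/\kappa$. Since $\av r\le1$, the first term is at most $(C/\kappa)\,\E[|\delta|(|\delta|+M)]$. By \eqref{ebound}, the second is at most $C\,\E B$.

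Finally, $\kappa H\le\kappa H(1-B)+\theta_+\kappa B$. Together with Lemma~\ref{buffer}, these estimates yield
\[
\E Z\le\frac{C\log\kappa}\kappa\,\E Z+\frac C\kappa\,\E\big[|\delta|(|\delta|+M)\big].
\]
For large $\kappa$ the first term on the right can be absorbed.
\end{IEEEproof}

\subsection{Dissipation Controls the Threshold}

Put $\Gamma=\sqrt Z+Z$. We first replace $\theta$ by a nearby process that cannot fall without dissipation.

\begin{lemma}\label{smooth}
There is a stationary Lipschitz process $\hat\theta$ with values in $[\theta_-,\theta_+]$ such that, almost everywhere,
\[
|\hat\theta-\theta|\le C\Gamma/\kappa,\qquad\hat\theta'\ge-C\Gamma .
\]
\end{lemma}

\begin{IEEEproof}
For $\ell\in[\theta_-,\theta_+]$ define the Lipschitz function
\[
Y(t,\ell)=\av{\nu^2\int_{x(\ell)}^\infty P\,dy}-\kappa\int_{\theta_-}^\ell\big(\tfrac12-R(t,v)\big)_+dv .
\]
Then $\partial_\ell Y\le-c\kappa R-\kappa(\frac12-R)_+\le-c\kappa$. Let $\hat\theta(t)$ be the point of $[\theta_-,\theta_+]$ at which $Y(t,\cdot)$ is closest to one. This process is stationary and Lipschitz. Since $R\ge1$ below $\sigma$, \eqref{hell} gives
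\[
|Y(t,\theta)-1|\le D+2\sqrt D+B+\kappa H\le C\Gamma,
\]
which proves the first bound.

Now differentiate both terms of $Y$ in $t$ using \eqref{pde}. By \eqref{hell} and \eqref{ebound}, levels above $\theta$ contribute at least $-C\kappa(D+2\sqrt D)-C\kappa^2H$. Across each level below $\theta$, work is removed at rate at most one. Such levels fill a range of length $(\theta-\ell)_+$ in the first term, and at most $H$ in the second. Hence
\[
\partial_tY(t,\ell)\ge-C\kappa\Gamma-C\kappa^2(\theta-\ell)_+\ge-C\kappa\Gamma-C\kappa^2|\hat\theta-\ell| .
\]
If $\hat\theta(t+h)<\hat\theta(t)$, then $Y(t+h,\hat\theta(t+h))\le1\le Y(t,\hat\theta(t))$, and so
\[
c\kappa\big(\hat\theta(t)-\hat\theta(t+h)\big)\le Y(t,\hat\theta(t))-Y(t+h,\hat\theta(t))\le C\kappa\int_t^{t+h}\Gamma+O(h^2).
\]
Divide by $h$ and let $h\downarrow0$.
\end{IEEEproof}

We need two bounds on $M$. For all levels $\ell,\ell'$ and every unit interval $\mathcal I$,
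\begin{equation}\label{strip}
M(t;\ell,\ell')\le C\min\{1,\kappa|\ell-\ell'|\},\qquad\int_{\mathcal I}M(t;\ell,\ell')\,dt\le C|\ell-\ell'| .
\end{equation}
The first follows from $n\le\nu$. For the second, a client spends time at most $C|\ell-\ell'|$ between the two ages for each stamp that it holds. The stamps held during $\mathcal I$ have total work at most $\av1+1$. Since $\min\{1,\Gamma\}\le2\sqrt Z$, Lemma~\ref{smooth} and \eqref{strip} imply
\begin{equation}\label{close}
|\theta-\hat\theta|+M(t;\theta,\hat\theta)+B\le C\sqrt Z .
\end{equation}

\begin{lemma}\label{pin}
Let $\hat\delta=\hat\theta-\theta^*$ and $S=\sup_{0\le t\le1}|\hat\delta(t)|$. Then $\E S^2\le C\,\E Z$.
\end{lemma}

\begin{IEEEproof}
Work on one sample path, and put $\ell_0=\hat\theta(0)$ and $\bar x=x(\ell_0)$. Define
\[
I(t)=\frac{q(t)}\nu+\int_{t-\bar x}^tq(s)\,ds-1 ,
\]
which would vanish if the threshold were constantly $\ell_0$ and all deliveries were regular. Since $f(t,\cdot)$ has total mass one,
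\[
I(t)=\frac{b(t)}\nu+P(t,x_t)-P(t,\bar x)+\int_{t-\bar x}^t\big(q(s)-f(t,s)\big)ds .
\]
The last integral counts stamps in the window that are delivered after $t$ or superseded by time $t$. The former are irregular. A regular packet of stamp $g$ can supersede a stamp in the window only if $t-g<\bar x-x_g$. So the integral lies between zero and
\[
\int_{t-\bar x}^t\big[2b(g)+r(g)\mathbf 1\{t-g<\bar x-x_g\}\big]dg .
\]
With the weight $\varpi(t)=(1+|t|)^{-3}$, and using $\av r\le1$, we deduce
\begin{equation}\label{Ibound}
\int\varpi\av{|I|}dt\le C\int\varpi\,\big[M(t;\theta,\ell_0)+|\theta-\ell_0|+\av b\big]dt .
\end{equation}

The function $I+1$ is the convolution of $q$ with a measure whose Fourier transform is $G(\omega)=1/\nu+\int_0^{\bar x}e^{-i\omega v}dv$. Since $c\le\bar x\le C$, there is a fixed interval around zero on which $\operatorname{Re}G\ge c$ and each derivative of $G$ is uniformly bounded. Fix a Schwartz function $\chi$ with $\int\chi=1$ whose Fourier transform is supported in this interval. Dividing that transform by $G$ defines a function $\chi_z$ with
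\[
|\chi_z|\le C\varpi,\qquad\int\chi_z=\frac1{\bar x+1/\nu},\qquad\chi*q=\chi_z*(I+1).
\]
Evaluate the last identity at time zero and sum over types. As $\av q=1-B+\av b$, we get
\[
c|\hat\delta(0)|\le|F(\ell_0)-1|\le C\int\varpi\,\big[\av{|I|}+B+\av b\big]dt .
\]
Let $\Omega_j=\sup_{|t|\le j}|\hat\theta(t)-\hat\theta(0)|$. By \eqref{strip}, \eqref{close} and \eqref{Ibound},
\[
|\hat\delta(0)|\le C\int\varpi\,\big(\sqrt Z+\av b\big)dt+C\sum_{j\ge1}j^{-3}\Omega_j .
\]
The integral of $\av b$ over a unit interval is at most $1+a_0$, so $(\int\varpi\av b)^2\le C\int\varpi\av b$. Squaring and taking expectations therefore gives
\begin{equation}\label{pin1}
\E\hat\delta^2\le C\,\E Z+C\sum_{j\ge1}j^{-3}\,\E\Omega_j^2 .
\end{equation}

For real $v,v'$ we have $(v-v')^2\le2\big|v|v|-v'|v'|\big|$. So $\Omega_j^2$ is at most twice the total variation of $\hat\delta|\hat\delta|$ on $[-j,j]$. By stationarity, the upward and downward variations have equal means. Lemma~\ref{smooth} and $|\hat\delta|\le C$ now give
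\[
\E\Omega_j^2\le Cj\,\E[|\hat\delta|\Gamma]\le Cj\Big(\sqrt{\E\hat\delta^2\;\E Z}+\E Z\Big).
\]
Substituting into \eqref{pin1} yields $\E\hat\delta^2\le C\,\E Z$, and then $\E\Omega_1^2\le C\,\E Z$. Finally, $S\le|\hat\delta(0)|+\Omega_1$.
\end{IEEEproof}

\subsection{Completion of the Proof}

Let $\hat M(t)=M(t;\hat\theta(t),\theta^*)$. On $[0,1]$, \eqref{strip} gives $\hat M\le C\kappa S$ and $\int_0^1\hat M\,dt\le CS$. By Lemma~\ref{smooth} and \eqref{close},
\[
|\delta|\le S+C\sqrt Z,\qquad M(t;\theta,\theta^*)\le\hat M+C\sqrt Z,\qquad|\delta|\hat M\le S\hat M+C\Gamma S .
\]
Since $S\le C$, Lemmas~\ref{balance} and~\ref{pin} imply
\[
\E Z\le\frac C\kappa\big(\E S^2+\E Z\big)\le\frac C\kappa\,\E Z .
\]
Choose $\kappa_0$ larger than this last constant and large enough for the preceding steps. For $\kappa\ge\kappa_0$ we conclude that $\E Z=0$. Hence $\theta\equiv\theta^*$ and there are no irregular deliveries.

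For each type, the mean age density is then $\min\{1,e^{-\nu(y-x^*)}\}/T$, where $T=x^*+1/\nu=\sqrt{\theta^{*2}/p+\nu^{-2}}$. Its first moment is
\[
\frac{T^2+\nu^{-2}}{2T}=T-\frac{\theta^{*2}}{2pT}.
\]
Uniform integrability and $F(\theta^*)=\av{1/T}=1$ give
\[
\frac{J_I}N\longrightarrow\int T\,dm-\frac{\theta^{*2}}2>0 .
\]
Taking $w=N^2\theta^{*2}/2$ in \eqref{JL} shows that $\liminf J_L/N$ is at least the same number. With Theorem~\ref{th1}, this proves Theorem~\ref{th2}. \hfill$\blacksquare$

\section{Proof for Theorem \ref{th3}}\label{app2}

Return to the original slots, and let $U=\sum_{i:d_i>0}1/p_i$. If $U>0$, the index policy serves a client with $d_i>0$, which lowers $U$ by one in expectation. Arrivals then raise it by at most $\rho-\kappa(U-1/p_0)/N$ in expectation. The increments have bounded second moments. For $\rho\le1$ this gives
\[
\E[U(t+1)^2-U(t)^2]\le O(1)-\frac{2\kappa}N\,\E\big[U(t)(U(t)-1/p_0)\big].
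\]
The long-run mean of $U$, and hence of the number of clients with $d_i>0$, is therefore $O(\sqrt N)$. By Lemma~\ref{tails}, the long-run mean of $\sum_iA_i^2$ is $O(N^3)$. The Cauchy--Schwarz inequality bounds the long-run mean of $\sum_id_i$ by $O(N^{7/4})$. Since $a_i$ has long-run mean $1/\lambda_i$,
\[
J_I\le\frac1N\sum_i\frac1{\lambda_i}+O(N^{3/4}).
\]
The first term is at least $N/(K\kappa)$, and taking $w=0$ in \eqref{JL} shows that it is at most $J_L$. \hfill$\blacksquare$

\end{document}
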